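# Effective information and the exact sample size for selecting large groups of unequal strength in Gaussian-design generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Information criteria for group-penalized regression are known to be consistent when the true model is small and its groups are strong. We determine how many observations consistent group selection requires. The setting is a known canonical generalized linear model with bounded variance function, such as linear or logistic regression. The covariates are Gaussian with known covariance, the linear predictor has bounded variance, and the $g\to\infty$ groups have sizes much larger than $\log g$. For independent groups and every configuration of group norms we give an explicit critical sample size $n^*$, which accounts for groups that can be estimated only in part. With $(1+\varepsilon)n^*$ observations, a polynomial-time criterion that does not know the norms is consistent. With $(1-\varepsilon)n^*$ observations, and enough inactive groups of each relevant size, every selector fails with probability tending to 1 at some coefficient vector with asymptotically the same norms. For equal group sizes and a diverging number of active groups, we also find the exact minimax sample size over all nonsingular covariance matrices, each signal being measured given the other groups. Finally, we exhibit linear models with nearly $2n^*$ observations in which no tuning parameter makes the group LASSO consistent.

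**Keywords** effective information, group selection, information criterion, sharp threshold, ultra-high dimensionality

**MSC(2020)** 62J12, 62C20, 62J07

## 1 Introduction

Predictors often enter a regression in groups, and the aim is to find the groups that matter. The usual tools are the group LASSO [27], its adaptive version [24] and concave group penalties [10]. Their selection properties hold for a suitable tuning parameter (see [18, 26]), which is commonly chosen by an information criterion (see [7, 8]).

Li et al. [16] adapted the extended regularized information criterion (ERIC) of Hui et al. [11] to generalized linear models (GLMs) in which both the number of groups and their sizes diverge. Criteria for best subsets of groups were studied in [28, 29]. These works give sufficient conditions. They concern true models whose number $p_0$ of coefficients is small relative to the sample size $n$, and groups that are strong enough to be estimated. They do not say where consistent selection ends, or whether tuning a standard penalty can reach that point.

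Sharp answers are known when the coefficients are observed directly in Gaussian noise [4, 12], and Butucea et al. [3] treated groups in that model. Ndaoud and Tsybakov [19] reduced ungrouped regression to it through an accurate preliminary estimator. For large groups an accurate estimator need not exist, because a group of size $d$ can be detected from about $\sqrt d$ observations (see [13, 14]). When the groups have unequal strengths, the stronger ones can be removed from the response only in part, and what remains of them hides the weaker ones.

In this paper we compute this effect exactly, for Gaussian covariates, bounded total signal and group sizes $d_j\gg\log g$. For linear regression with independent groups and noise variance $\sigma^2$, the critical sample size is

$$n^*=\sigma^2I^*+\sum_{j:\,\beta_j\ne0}\Big(\frac1{d_j}+\frac1{I^*\|\beta_j\|^2}\Big)^{-1}. \tag{1.1}$$

Here $I^*$, defined in (2.3), is the information needed to separate the weakest groups from the inactive ones. Each active group thus costs the harmonic sum of the price of fitting it and the price of treating it as noise. We prove the corresponding formula for canonical GLMs with bounded variance function, whatever the ratio $p_0/n$. We also show that independent groups are least favorable in a minimax problem over all known Gaussian designs, and that the group LASSO can miss the boundary by a factor close to 2 however it is tuned. To our knowledge, no sharp selection boundary covering partly estimable groups was available.

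Several ingredients come from earlier work. The fixed-point equation for the effective information has the form that governs Bayes estimation errors in proportional asymptotics (see [1, 22]), and Lemma A.5 is a cavity argument in the sense of [21]. Those results describe average errors and log-likelihoods to order $o(n)$. Exact selection requires likelihood ratios to order $o(\log g)$, simultaneously over pairs of groups. Our residuals use block James–Stein shrinkage, as in the message passing algorithm of Donoho et al. [6], with cross-fitting in place of its correction term. Testing a group against a residual computed without it is the idea of conditional randomization tests [5, 17], whose power for single variables was studied in [25].

Section 2 defines the critical sample size and the criterion. Section 3 gives the boundary for independent groups, and Section 4 treats correlated groups. Section 5 concerns the limits of tuning, and Section 6 is a discussion. All proofs are in Appendix A.

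## 2 Effective information and the selection criterion

### 2.1 The model and the critical sample size

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with $x_i\sim N(0,\Sigma)$ in $\mathbb R^p$. Given $x_i$, the response has density

$$f(y\mid\theta_i)=\exp\{y\theta_i-b(\theta_i)\},\qquad\theta_i=x_i^{\rm T}\beta,$$

with respect to a fixed measure. A known dispersion and a known intercept can be absorbed into this form. Write $\psi_i=y_i-b'(\theta_i)$.

The design $X=(X_1,\dots,X_g)$ has $g$ groups of sizes $d_j$, with minimum $d_{\min}$. Let $\alpha_0=\alpha_0(\beta)=\{j:\beta_j\ne0\}$, $s=|\alpha_0|$ and $p_0=\sum_{j\in\alpha_0}d_j$. Except in Section 4 we take $\Sigma=\mathrm{Id}$, and we write $a_j=\|\beta_j\|$ and $\rho=\|\beta\|^2$. Independent groups with known covariance matrices reduce to this case by whitening.

Suppose that a linear predictor of variance $\rho$ is known up to an error of variance $M\in[0,\rho]$. That is, let $\omega\sim N(0,\rho-M)$, $\theta\mid\omega\sim N(\omega,M)$ and $y\mid\theta,\omega\sim f(\cdot\mid\theta)$. Define

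$$h_M(y,\omega)=\mathrm E\{y-b'(\theta)\mid y,\omega\},\qquad J_\rho(M)=\mathrm E\,h_M(y,\omega)^2. \tag{2.1}$$

The function $h_M$ does not depend on $\rho$. In linear regression $J_\rho(M)=1/(\sigma^2+M)$. For $I>0$, put

$$M(I)=\sum_{j\in\alpha_0}\frac{d_ja_j^2}{d_j+Ia_j^2},\qquad N(I)=\frac{I}{J_\rho(M(I))}. \tag{2.2}$$

By Lemma A.1, the equation $N(I)=n$ has a unique solution $I_n$, which we call the *effective information*.

List the active groups as $j_1,\dots,j_s$ in increasing order of $a_j^2/\sqrt{d_j}$. The required information and the *critical sample size* are

$$I^*=\max_{1\le m\le s}\frac{2\sqrt{d_{j_m}}\,(\sqrt{\log g}+\sqrt{\log m})}{a_{j_m}^2},\qquad n^*(\beta)=N(I^*), \tag{2.3}$$

with $n^*(0)=0$. In linear regression this gives (1.1).

### 2.2 A cross-fitted score criterion

We first construct a finite list $\mathcal R(y,W)$ of residual vectors from a matrix $W$ with column blocks $W_j$. Fix integers $L$ and $K\ge L+2$, and an upper bound $\bar\rho$ on $\operatorname{Var}\theta_i$.

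Multiply each block on the right by an independent uniformly distributed orthogonal matrix. Divide the rows into $K$ folds, and each block into $K$ column slices $W_{jl}$ of widths $d_{jl}$, as evenly as possible. Let $w_i^{\rm T}$ be the $i$-th row of the rotated matrix.

Fix $\varrho\in\{0,1/K,\dots,\lceil K\bar\rho\rceil/K\}$. For a set $\mathcal F$ of folds and a set $\mathcal S$ of slice indices, start from $\hat\gamma^0(\mathcal F,\mathcal S)=0$ and proceed recursively.

*Residual step.* For a row $i$ in fold $k\in\mathcal F$, put

$$r^t_i(\mathcal F,\mathcal S)=h_{\hat M}(y_i,w_i^{\rm T}\tilde\gamma),\qquad\tilde\gamma=\hat\gamma^t(\mathcal F\setminus k,\mathcal S),\quad\hat M=(\varrho-\|\tilde\gamma\|^2)_+ .$$

*Shrinkage step.* For $l\in\mathcal S$, let $r=r^t(\mathcal F,\mathcal S\setminus l)$, $z=W_{jl}^{\rm T}r$ and $T=\|z\|^2/(d_{jl}\|r\|^2)$, and put

$$\hat\gamma^{t+1}_{jl}(\mathcal F,\mathcal S)=\frac z{\|r\|^2}\Big(1-\frac1T\Big)\mathbf 1\{T>1+1/K\}.$$

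All other entries are zero, and so is any ratio formed with $r=0$. The list $\mathcal R(y,W)$ contains, for each $\varrho$, the vector $r^L$ computed from all folds and slices.

Let $X_{-j}$ be the design without group $j$, and let $x_g=\log g+\sqrt{\log g}$. The selected model $\hat\alpha$ minimizes

$$\mathrm{IC}(\alpha)=\sum_{j\in\alpha}\big(d_j+2\sqrt{d_jx_g}+2x_g-S_j\big),\qquad S_j=\max_{r\in\mathcal R(y,X_{-j})}\frac{\|X_j^{\rm T}r\|^2}{\|r\|^2}. \tag{2.4}$$

The minimization is done group by group. For fixed $K$ and $L$ the cost is polynomial in $n$ and $p$, if an evaluation of $h_M$ is counted as one operation.

## 3 Selection consistency

All limits are taken as $n\to\infty$.

**Condition 1.** The function $b$ is fixed and known, and $0<b''\le B$ on $\mathbb R$.

**Condition 2.** $g\to\infty$ and $\delta_n:=(\log g/d_{\min})^{1/4}\to0$.

**Condition 3.** $\Sigma=\mathrm{Id}$ and $\|\beta\|^2\le\bar\rho$ for a constant $\bar\rho$.

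**Condition 4.** Uniformly over $j\in\alpha_0$, at least $g^{1-o(1)}$ inactive groups have size $d_j$.

**Remark 3.1.** Condition 1 covers linear and logistic regression, since $b''$ need not be bounded away from zero. Condition 2 holds in the polynomial regime of [16] whenever the number of groups and their sizes have positive exponents. It also allows $g$ to be exponential in a power of $n$, and allows $d_j>n$. Condition 4 is used only in the converse. For equal sizes it holds if $s\le g/2$.

**Theorem 3.2.** *Assume Conditions 1–3, and let $\varepsilon\in(0,1)$. There are $K$ and $L$, depending only on $\varepsilon$, $\bar\rho$ and $b$, such that the selector (2.4) satisfies*

$$\inf\big\{\mathrm P_\beta(\hat\alpha=\alpha_0):\ \|\beta\|^2\le\bar\rho,\ n\ge(1+\varepsilon)n^*(\beta)\big\}\to1 .$$

For the converse, let $\mathcal N(\beta)$ consist of all $\beta'$ for which some size-preserving permutation $\pi$ of the groups gives

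$$\big|\|\beta'_{\pi(j)}\|^2-a_j^2\big|\le\delta_na_j^2\quad\text{for all }j.$$

On this set the norms are essentially known, and $n^*$ is constant up to a factor $1+o(1)$.

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$, and let a sequence $\beta$ satisfy Conditions 1–4 and $n\le(1-\varepsilon)n^*(\beta)$. Then every sequence of selectors $\tilde\alpha$, possibly randomized, satisfies*

$$\inf_{\beta'\in\mathcal N(\beta)}\mathrm P_{\beta'}\{\tilde\alpha=\alpha_0(\beta')\}\to0 .$$

**Remark 3.4.** The formula has two degenerate cases. If $p_0=o(I^*)$, the linear predictor can be estimated, and $n^*\sim I^*/\mathrm Eb''(\theta_1)$ is governed by the Fisher information. If $\max_jI^*a_j^2/d_j\to0$, no group can be estimated, and $n^*\sim I^*/J_\rho(\rho)$. The second case includes equal sizes and equal norms with fixed $\rho>0$, where $n^*\asymp s\sqrt{d\log g}=o(p_0)$.

In general both approximations can be wrong by arbitrarily large constant factors. Suppose that in (1.1) nearly all of $\rho$ is spread evenly over groups with $p_1$ coefficients in total. If $p_1$ is much larger than $\sigma^2I^*$ and much smaller than $\rho I^*$, then $n^*$ is close to $p_1$.

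## 4 Correlated groups

Now let $\Sigma$ be any known nonsingular matrix, and let all groups have size $d$. Let $\Sigma_{j|-j}$ be the conditional covariance of group $j$ given the other groups. The signal specific to group $j$ is $\tau_j^2=\beta_j^{\rm T}\Sigma_{j|-j}\beta_j$. For given $s$, $a$ and $\rho$, define

$$\Theta_\Sigma=\big\{\beta:\ |\alpha_0(\beta)|\le s,\ \ \tau_j\ge a\text{ for all }j\in\alpha_0(\beta),\ \ |\beta^{\rm T}\Sigma\beta-\rho|\le\delta_n\rho\big\},$$

$$I^\circ=\frac{2\sqrt d\,(\sqrt{\log g}+\sqrt{\log s})}{a^2},\qquad M^\circ(I)=\frac{\rho}{1+\rho I/(sd)},\qquad n^\circ=\frac{I^\circ}{J_\rho(M^\circ(I^\circ))}.$$

**Theorem 4.1.** *Assume Conditions 1–2 with equal group sizes. Fix $\rho>0$ and $\varepsilon\in(0,1)$. Suppose that $s\to\infty$, $s\le g/2$ and $0<sa^2\le(1-\delta_n)\rho$. Then*

$$\sup_{\Sigma\succ0}\ \inf_{\tilde\alpha}\ \sup_{\beta\in\Theta_\Sigma}\mathrm P_{\Sigma,\beta}(\tilde\alpha\ne\alpha_0)\to\begin{cases}0,&\text{if }n\ge(1+\varepsilon)n^\circ,\\1,&\text{if }n\le(1-\varepsilon)n^\circ.\end{cases}$$

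*The second limit already holds for $\Sigma=\mathrm{Id}$.*

**Remark 4.2.** No eigenvalue or irrepresentable condition is imposed. In linear regression,

$$n^\circ=\sigma^2I^\circ+\Big(\frac1{sd}+\frac1{\rho I^\circ}\Big)^{-1}.$$

The selector in the proof uses $s$ and searches over sets of $s$ groups, so it is not a polynomial-time procedure. For a particular correlated $\Sigma$, fewer observations may suffice.

## 5 Limits of tuning

Criteria that charge for every coefficient cannot attain $n^*$ in general. In logistic regression without an intercept, minus twice the log-likelihood is nonnegative, and it equals $2n\log2$ at the empty model. A criterion that adds at least $c>0$ per coefficient therefore prefers the empty model to the true one when $cp_0>2n\log2$. This applies to BIC, and to ERIC over the tuning range of [16]. By Remark 3.4, it happens at every fixed multiple of $n^*$ for equal sizes, equal norms and fixed $\rho$.

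For the group LASSO, changing the criterion does not remove the loss.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is a sequence of linear models with equal group sizes that satisfies Conditions 1–4, has $n\ge(2-\varepsilon)n^*$ for large $n$, and has the following property. With probability tending to 1, there is no $\lambda>0$ for which a minimizer of*

$$\tfrac12\|y-Xu\|^2+\lambda\sum_{j=1}^g\|u_j\|$$

*has support $\alpha_0$.*

**Remark 5.2.** The same factor 2 appears in the noiseless reconstruction of long blocks by convex programming (see [6, 20]). In the models of Theorem 5.1, the criterion (2.4) is consistent by Theorem 3.2.

## 6 Discussion

Under our conditions, selection among independent large groups behaves as if the coefficients were observed in Gaussian noise of variance $1/I_n$. The effective information $I_n$ depends on how much of the linear predictor can be learned, and there is no gap between what is statistically possible and what is possible in polynomial time.

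The covariates are Gaussian with known covariance, and the family and its dispersion are known. Poisson regression, unbounded total signal and group sizes of order $\log g$ are not covered. Theorem 5.1 makes no claim about adaptive or concave penalties. The constants $K$ and $L$ from the proof may be large, and we have not studied finite-sample performance.

## Appendix A

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the coefficients. For matrices, $\|\cdot\|$ is the operator norm. Given $\theta_i$, the score $\psi_i$ is centered, has variance $b''(\theta_i)$, and is sub-Gaussian with variance proxy $B$. We use three standard groups of facts.

**(F1)** The events $\chi^2_d\ge d+2\sqrt{dx}+2x$ and $\chi^2_d\le d-2\sqrt{dx}$ each have probability at most $e^{-x}$ [15]. By Cramér's moderate deviation theorem, uniformly in $d\ge d_{\min}-1$ and $0\le x\le C\sqrt{\log g}$,

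$$\mathrm P\{\pm(\chi_d^2-d)\ge2x\sqrt d\}=\exp\{-x^2+o(\log g)\}.$$

**(F2)** Marginals of log-concave functions are log-concave. A law with a log-concave density relative to $N(\mu,D)$ has covariance at most $D$ and Poincaré constant at most $\|D\|$ [2]. The same holds for its exponential tilts, so the linear form with coefficients $x$ is sub-Gaussian with variance proxy $x^{\rm T}Dx$.

**(F3)** An $\ell$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $\ell^2$. If $V$ is a standard Gaussian $n\times q$ matrix, then $\mathrm P(\|V\|>\sqrt n+\sqrt q+x)\le e^{-x^2/2}$. For $D\succeq0$, Bernstein's inequality on a net of the sphere (see [23]) gives, with probability at least $1-2e^{-x}$,

$$\|VDV^{\rm T}-(\operatorname{tr}D)\mathrm{Id}\|\le C\big\{\sqrt{(n+x)\operatorname{tr}D^2}+(n+x)\|D\|\big\}.$$

### Appendix A.1 Two basic lemmas

**Lemma A.1.** *Assume Condition 1, and let $0\le M\le\rho\le\bar\rho$.*

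(a) *We have $|h_M(y,\omega)|\le|y-b'(\omega)|+B\sqrt M$. Let $(\theta,\omega)$ be any centered Gaussian pair, let $y\mid\theta,\omega\sim f(\cdot\mid\theta)$, and put $\psi=y-b'(\theta)$. Then $\mathrm Eh_M(y,\omega)^2$ and $\mathrm E\psi h_M(y,\omega)$ are jointly continuous in $M\ge0$ and the covariance of the pair. Both equal $J_\rho(M)$ when*

$$(\mathrm E\theta^2,\mathrm E\theta\omega,\mathrm E\omega^2)=(\rho,\rho-M,\rho-M).$$

(b) *There is $c_0>0$ such that $c_0\le J_\rho\le B$. Moreover, $0\le-J_\rho'(M)\le BJ_\rho(M)/(1+BM)$.*

(c) *Let $M(\cdot)$ take values in $[0,\rho]$ and satisfy $0\le-IM'(I)\le M(I)$, as (2.2) does. Then $I\mapsto nJ_\rho(M(I))$ is nondecreasing, and on the logarithmic scale it is a contraction with constant $\kappa=B\bar\rho/(1+B\bar\rho)$. Its unique fixed point lies in $[c_0n,Bn]$. The function $N(I)$ is increasing and $N(I)/I$ is nonincreasing, so that*

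$$N(I)\ge uN(I')\text{ with }u\ge1\quad\Longrightarrow\quad I\ge uI'. \tag{A.1}$$

*Proof.* (a) In the model defining $h=h_M(y,\omega)$, the conditional mean of $\theta$ is $\omega+Mh$, by integration by parts. Its conditional variance $\mathsf V$ is at most $M$ by (F2). Hence $|h-y+b'(\omega+Mh)|\le B\sqrt M$, and the bound follows because $b'$ is increasing. The function $h$ is continuous in $(y,\omega,M)$, so weak convergence and uniform integrability give the continuity. The last claim follows from (2.1).

(b) We have $(\mathrm Eb''(\theta))^2/\mathrm Ey^2=(\mathrm Ehy)^2/\mathrm Ey^2\le J_\rho\le\mathrm E\psi^2\le B$. The left side is continuous and positive on $0\le\rho\le\bar\rho$.

Write $\mathsf V=M-M^2\mathsf H$. The law of total variance gives $\mathrm E\mathsf H=J_\rho$. The Cramér–Rao inequality gives $\mathsf V\ge M/(1+BM)$, so $0\le\mathsf H\le B/(1+BM)$. Observing $\omega$ is equivalent to observing $\sqrt\nu\,\theta+Z$, with $Z$ an independent standard normal variable and $\nu=1/M-1/\rho$. By [9], applied conditionally on $y$, we have $d\mathrm E\mathsf V/d\nu=-\mathrm E\mathsf V^2$. Therefore

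$$1-2MJ_\rho-M^2J_\rho'=\mathrm E(1-M\mathsf H)^2.$$

Thus $J_\rho'=-\mathrm E\mathsf H^2$, which proves (b).

(c) By (b), the derivative of $\log J_\rho(M(I))$ with respect to $\log I$ lies in $[0,\kappa]$. All the claims follow. □

**Lemma A.2.** *Let $V$ be a standard Gaussian $n\times d$ matrix independent of a $\sigma$-field $\mathcal G$. Let $\theta=V\gamma+\theta'$, where $\gamma$ is fixed and $\theta'$ is $\mathcal G$-measurable, and let $y$ follow the GLM given $(V,\mathcal G)$. Write $\gamma=\|\gamma\|\bar\gamma$ with $\|\bar\gamma\|=1$. For every unit vector $e$ determined by $(y,\mathcal G)$,*

$$V^{\rm T}e=(\|\gamma\|\,\psi^{\rm T}e+\xi)\bar\gamma+\zeta,$$

*where $\zeta$ is standard Gaussian on $\bar\gamma^\perp$ and $\mathrm E\exp(t\xi)\le\exp\{(1+B\|\gamma\|^2)t^2/2\}$ for all $t$.*

*Proof.* Let $u=V\bar\gamma$. The matrix $V-u\bar\gamma^{\rm T}$ is independent of $(u,y,\mathcal G)$, which gives $\zeta$. Given $(y,\mathcal G)$, the vector $u$ has density $\exp(-U)$, where $\nabla U=u-\|\gamma\|\psi$ and $\nabla^2U\preceq(1+B\|\gamma\|^2)\mathrm{Id}$. Thus $\xi=e^{\rm T}\nabla U(u)$, and Taylor's formula gives

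$$-U(u)+t\xi\le-U(u-te)+(1+B\|\gamma\|^2)t^2/2.$$

Exponentiate and integrate over $u$. □

### Appendix A.2 Proof of Theorem 3.2

**Lemma A.3.** *Assume Conditions 1–2. Let $W$ be standard Gaussian, with at most $g$ blocks of sizes $d_j\ge d_{\min}$. Let $\theta=W\gamma+\theta'$, where $\theta'$ is independent of $W$ and has i.i.d. centered Gaussian entries, and let $\operatorname{Var}\theta_i=\rho\le\bar\rho$. Let $I_\gamma$ solve $I=nJ_\rho(M_\gamma(I))$, where*

$$M_\gamma(I)=\rho-\sum_j\frac{I\|\gamma_j\|^4}{d_j+I\|\gamma_j\|^2}.$$

*For every $\eta>0$ there are $K$ and $L$, depending only on $\eta$, $\bar\rho$ and $b$, with the following property. Uniformly in $\gamma$ and $\rho$, with probability $1-O(n^{-1}+g^{-2})$, some $r\in\mathcal R(y,W)$ satisfies $\psi^{\rm T}r/\|r\|\ge\sqrt{(1-\eta)I_\gamma}$.*

*Proof.* Put $M_0=\rho$ and $M_{t+1}=M_\gamma(nJ_\rho(M_t))$. By Lemma A.1(c), we can fix $L$ so that $nJ_\rho(M_L)\ge(1-\eta/2)I_\gamma$ for all $\gamma$ and $\rho$. Take the grid value $\varrho$ nearest to $\rho$.

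Write $A\approx A'$ if, for large $n$, we have $|A-A'|\le\epsilon_K$ outside an event of probability $O(n^{-1}+g^{-2})$. Here $\epsilon_K\to0$ as $K\to\infty$, uniformly in $\gamma$ and $\rho$.

After the rotations, $W$ is still standard Gaussian and is independent of the rotated coefficients, which we again call $\gamma$. By (F1), outside an event of probability $O(g^{-2})$,

$$\|\gamma_{jl}\|^2/d_{jl}=\{1+O(1/K)\}\|\gamma_j\|^2/d_j\quad\text{for all }j,l. \tag{A.2}$$

Condition on such rotations. The computation of $r^L$ involves a bounded number of pairs $(\mathcal F,\mathcal S)$, and each of these sets omits at most $L+1$ indices. For these pairs we prove by induction that

$$\gamma^{\rm T}\hat\gamma^t\approx\|\hat\gamma^t\|^2\approx\rho-M_t,\qquad\psi^{\rm T}r^t/n\approx\|r^t\|^2/n\approx J_\rho(M_t). \tag{A.3}$$

The first relation is trivial for $t=0$.

*Residual step.* Given the rows outside fold $k$, the pairs $(\theta_i,w_i^{\rm T}\tilde\gamma)$ in that fold are i.i.d. Gaussian, with second moments $(\rho,\gamma^{\rm T}\tilde\gamma,\|\tilde\gamma\|^2)$. Also $\hat M\approx M_t$. Lemma A.1(a) and Chebyshev's inequality in each fold give the second relation in (A.3) from the first. The omitted folds contribute $O(L/K)$.

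*Shrinkage step.* The vector $r=r^t(\mathcal F,\mathcal S\setminus l)$ depends on $W_{jl}$ only through $y$, so Lemma A.2 applies. Outside an event of probability $O(g^{-2})$, we have $|\xi|\le K^{-3}\sqrt{d_{jl}}$ and $|\|\zeta\|^2/d_{jl}-1|\le K^{-3}$ for all $j$. Put

$$q=\psi^{\rm T}r/\|r\|^2\approx1,\qquad w=q^2\|r\|^2\|\gamma_{jl}\|^2/d_{jl}.$$

Then $T=(1+w)\{1+O(K^{-3})\}$. If $T>1+1/K$, then $w\ge1/(2K)$, and

$$1-\frac1T=\frac{w}{1+w}\{1+O(K^{-2})\},\qquad\frac{\gamma_{jl}^{\rm T}z}{\|r\|^2}=q\|\gamma_{jl}\|^2\{1+O(K^{-2})\},\qquad\frac{\|z\|^2}{\|r\|^4}=\frac{q^2\|\gamma_{jl}\|^2T}{w}.$$

Otherwise $w\le2/K$ and the estimate is zero. In both cases, $\gamma_{jl}^{\rm T}\hat\gamma^{t+1}_{jl}/q$ and $\|\hat\gamma_{jl}^{t+1}\|^2/q^2$ equal

$$\|\gamma_{jl}\|^2\{w/(1+w)+O(1/K)\}.$$

Sum over $j$ and $l\in\mathcal S$, and use (A.2) and $\|r\|^2/n\approx J_\rho(M_t)\ge c_0$. This gives the first relation in (A.3) at $t+1$.

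The lemma follows from (A.3) at $t=L$, with $K$ large. □

*Proof of Theorem 3.2.* If $j\notin\alpha_0$, then $X_j$ is independent of $(y,X_{-j})$. By (F1), the probability of selecting any inactive group is at most $Cge^{-x_g}\to0$.

For $j\in\alpha_0$ we have $I^*a_j^2\ge2\sqrt{d_j\log g}$, and $I^*\le Bn$. Summing over $j$ shows that $s=o(n)$. Hence, with probability tending to 1, Lemma A.3 with $\eta=\varepsilon/8$ holds for all the matrices $W=X_{-j}$, $j\in\alpha_0$, at once. Call the corresponding fixed points $I_{-j}$. We claim that, uniformly over $j=j_m$,

$$a_j^2I_{-j}\ge(1+\varepsilon-o(1))\,2\sqrt{d_j}\,(\sqrt{\log g}+\sqrt{\log m}). \tag{A.4}$$

If $na_j^2\ge(8/c_0)\sqrt{d_j\log g}$, this follows from $I_{-j}\ge c_0n$. Otherwise, for $I\le Bn$, omitting group $j$ increases $M(I)$ by at most $B\bar\rho\,na_j^2/d_j=o(1)$. By Lemma A.1(b), $N(I_{-j})\ge(1-o(1))n$. Then (A.1) gives $I_{-j}\ge(1+\varepsilon-o(1))I^*$, which proves (A.4).

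Apply Lemma A.2 with $V=X_j$ to each residual in the list. With probability tending to 1, all the variables $\xi$ are $O(\sqrt{\log g})$. By (F1), all the variables $\zeta$ satisfy

$$\|\zeta\|^2\ge d_j-1-2\sqrt{d_j}\,(\sqrt{\log m}+\eta\sqrt{\log g}),\qquad j=j_m,$$

except with probability $C\sum_{m\le g}m^{-1}g^{-\eta^2}\to0$. Since $\log g=o(\sqrt{d_j\log g})$, (A.4) gives

$$S_j\ge d_j+2(1+\varepsilon/4)\sqrt{d_j\log g}\quad\text{for all }j\in\alpha_0 .$$

For large $n$ this exceeds the penalty in (2.4). □

### Appendix A.3 The posterior residual

For an $n\times n$ matrix $\Gamma\succeq0$ and $u\in\mathbb R^n$, define

$$Z_\Gamma(u)=\int\prod_{i=1}^nf(y_i\mid\theta_i)\,N(d\theta;u,\Gamma),\qquad r_\Gamma(u)=\nabla\log Z_\Gamma(u),\qquad H_\Gamma(u)=-\nabla^2\log Z_\Gamma(u).$$

We omit $u$ when it is zero. Under the corresponding posterior law of $\theta$, the vector $r_\Gamma(u)$ is the mean of $\psi$, and $H_\Gamma(u)=\mathrm E\operatorname{diag}(b''(\theta_i))-\operatorname{Cov}\psi$. By (F2), $Z_\Gamma$ is log-concave. Hence

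$$0\preceq H_\Gamma(u)\preceq B\,\mathrm{Id},\qquad\operatorname{Cov}\psi\preceq B\,\mathrm{Id}. \tag{A.5}$$

Along a segment $\Gamma_t$ of positive semidefinite matrices, Gaussian interpolation gives

$$\frac d{dt}\log Z_{\Gamma_t}=\frac12\operatorname{tr}\{(r_{\Gamma_t}r_{\Gamma_t}^{\rm T}-H_{\Gamma_t})\dot\Gamma_t\}. \tag{A.6}$$

**Lemma A.4.** (a) *If $\Omega\succeq0$ and $B\|\Omega\|\le1/2$, then $\|r_{\Gamma+\Omega}-r_\Gamma\|\le2B(\|\Omega r_\Gamma\|+\sqrt{\operatorname{tr}\Omega})$.*

(b) *If $\Gamma,\Gamma'\succeq0$ and $\|\Gamma-\Gamma'\|\le\delta\le1/(4B)$, then $\|r_\Gamma-r_{\Gamma'}\|\le C\sqrt\delta\,(\sqrt n+\|r_\Gamma\|)$.*

*Proof.* Let $u$ have law proportional to $Z_\Gamma(u)N(du;0,\Omega)$. Then $r_{\Gamma+\Omega}=\mathrm Er_\Gamma(u)$. Integration by parts gives $\mathrm Eu=\Omega r_{\Gamma+\Omega}$, and (F2) gives $\operatorname{Cov}u\preceq\Omega$. By (A.5),

$$\|r_{\Gamma+\Omega}-r_\Gamma\|\le B\,\mathrm E\|u\|\le B(\|\Omega r_{\Gamma+\Omega}\|+\sqrt{\operatorname{tr}\Omega}).$$

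This implies (a). For (b), use the same inequality to compare both $\Gamma$ and $\Gamma'$ with $\Gamma+\delta\,\mathrm{Id}$. □

In the rest of this subsection and in the next, the active coefficients are independent and random, with $\beta_j\sim N(0,v_j\mathrm{Id})$ and $v_j=a_j^2/d_j$. The quantities $a_j$, $\rho$, $M(\cdot)$ and $I_n$ keep their deterministic values. The prior covariance $D$ has trace $\rho$, and $\|D\|\le\bar\rho/d_{\min}\to0$. Write $\langle\cdot\rangle$ for the posterior mean, and put

$$\Gamma_0=\sum_{j\in\alpha_0}v_jX_jX_j^{\rm T},\qquad r=r_{\Gamma_0}=\langle\psi\rangle .$$

**Lemma A.5.** *Under Conditions 1–2 and $\rho\le\bar\rho$, we have $\|r\|^2\le(1+o_p(1))I_n$.*

*Proof.* Let $Q=\|r\|^2/n$, $\hat\beta=\langle\beta\rangle$ and $\mathcal M=\langle\|\beta-\hat\beta\|^2\rangle$. By (F2), $\mathcal M\le\rho$. Since $\operatorname{Var}\|\beta\|^2\to0$,

$$\mathcal M=\rho-\|\hat\beta\|^2+o_p(1). \tag{A.7}$$

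*Step 1: removing a column.* Consider an active column $x$ whose coefficient $t$ has prior variance $v\le n^{-3/4}$. Put $\Gamma=\Gamma_0-vxx^{\rm T}$, $r^0=r_\Gamma(0)$, $r^1=r_\Gamma(tx)$, $H=H_\Gamma(tx)$ and $G=r^1-r^0$. Then $r=\langle r^1\rangle$, $\|G\|\le B|t|\|x\|$ and $\nabla_xG=-tH$.

Given $t$, $y$ and the other columns, $x$ has density proportional to $\exp(-U)$, where $U=\|x\|^2/2-\log Z_\Gamma(tx)$. Let $\Delta=G^{\rm T}\nabla U-\operatorname{div}G$. Two integrations by parts give

$$\mathrm E\Delta^2=\mathrm E\{G^{\rm T}\nabla^2U\,G+\operatorname{tr}(\nabla G)^2\}\le Cvn .$$

Let $\Xi$ be the conditional mean of $\sum_i\{\psi_i^2-b''(\theta_i)\}$ given the data and $t$. The summands are independent and centered given $(X,\beta)$, so $\mathrm Et^2\Xi^2\le Cvn$. Also $\operatorname{tr}H=\|r^1\|^2-\Xi$. Hence

$$x^{\rm T}G=\Delta+t\Xi-t\,(r^1)^{\rm T}r^0 .$$

The derivative of the log posterior density of $t$ is therefore

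$$-t/v+x^{\rm T}r^1=-t(1/v+\|r\|^2)+x^{\rm T}r^0+\mathcal E,\qquad\mathcal E=\Delta+t\Xi+t\{r^{\rm T}\langle G\rangle+(\langle G\rangle-G)^{\rm T}r^0\}.$$

In every $L^q$, the norms $\|r\|$ and $\|r^0\|$ are $O(\sqrt n)$, and $\|G\|$ is $O(\sqrt{vn})$. Thus

$$(v\,\mathrm E\mathcal E^2)^{1/2}\le C(v\sqrt n+v^{3/2}n)\le Cn^{-1/8}.$$

The posterior covariance of $t$ with the derivative of its log posterior density is $-1$. The posterior variance $\mathsf V$ of $t$ is at most $v$. It follows that

$$(1/v+\|r\|^2)\mathsf V\ge1-\sqrt{v\langle\mathcal E^2\rangle},\qquad\text{so}\qquad\mathsf V\ge\frac v{1+vnQ}-v\sqrt{v\langle\mathcal E^2\rangle}.$$

Sum over these columns. On $\{Q\ge c_0\}$, the columns with $v>n^{-3/4}$ contribute $O(n^{-1/4})$ to $M(nQ)$. Therefore

$$\mathcal M\ge M(nQ)-o_p(1)\quad\text{on }\{Q\ge c_0\}. \tag{A.8}$$

*Step 2: removing a row.* A subscript $-$ refers to the posterior given the first $n-1$ observations. Let $\omega=x_n^{\rm T}\hat\beta_-$, and let $\mu$ be the law of $x_n^{\rm T}(\beta-\hat\beta_-)$ under this posterior.

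Let $\beta$ and $\beta'$ be two independent posterior draws. The Poincaré inequality shows that $\|\beta-\hat\beta_-\|^2$ and $\|\beta-\beta'\|^2/2$ have mean $\mathcal M_-$ and variance $O(\|D\|)$. Averaging over $x_n$, the characteristic function $\hat\mu$ thus satisfies, for each $u\in\mathbb R$,

$$\mathrm E_{x_n}|\hat\mu(u)-e^{-u^2\mathcal M_-/2}|^2=\langle e^{-u^2\|\beta-\beta'\|^2/2}\rangle_--2e^{-u^2\mathcal M_-/2}\langle e^{-u^2\|\beta-\hat\beta_-\|^2/2}\rangle_-+e^{-u^2\mathcal M_-}\to0 .$$

By (F2), $\mu$ is sub-Gaussian with variance proxy $x_n^{\rm T}Dx_n=O_p(1)$. The pair $(y_n,\omega)$ is tight, and

$$\{y-b'(0)\}\theta-B\theta^2/2\le\log\frac{f(y\mid\theta)}{f(y\mid0)}\le\{y-b'(0)\}\theta. \tag{A.9}$$

So $\mu$ may be replaced by $N(0,\mathcal M_-)$ in the numerator and denominator of Bayes' formula for the last coordinate $r_n$ of $r$. This gives

$$r_n=h_{\mathcal M_-}(y_n,\omega)+o_p(1).$$

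Let $w=f(y_n\mid x_n^{\rm T}\beta)/\langle f(y_n\mid x_n^{\rm T}\beta)\rangle_-$ be the density of the full posterior relative to the reduced one. By (A.9) and Jensen's inequality, $\langle w^2\rangle_-=O_p(1)$. By the Cauchy–Schwarz inequality, (A.5) and (F2), the last observation changes $(r_1,\dots,r_{n-1})$ by at most $\sqrt{B\langle w^2\rangle_-}$ in norm. It changes $\hat\beta$ by at most $\sqrt{\|D\|\langle w^2\rangle_-}$. With (A.7), this gives $Q-Q_-=o_p(1)$ and $\mathcal M-\mathcal M_-=o_p(1)$.

Given the true $\beta$ and the first $n-1$ observations, $(\theta_n,\omega)$ is Gaussian. By (A.7) and (F2), its second moments are

$$(\|\beta\|^2,\ \beta^{\rm T}\hat\beta_-,\ \|\hat\beta_-\|^2)=(\rho,\ \rho-\mathcal M_-,\ \rho-\mathcal M_-)+o_p(1).$$

The fourth moments of $r_n$ and $h_{\mathcal M_-}(y_n,\omega)$ are bounded. Exchangeability of the rows and Lemma A.1(a) now give, uniformly over 1-Lipschitz functions $\phi$ with values in $[0,1]$,

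$$\mathrm E\phi(Q)Q=\mathrm E\phi(Q)r_n^2=\mathrm E\phi(Q_-)J_\rho(\mathcal M_-)+o(1)=\mathrm E\phi(Q)J_\rho(\mathcal M)+o(1). \tag{A.10}$$

*Step 3.* Fix $\eta>0$ and take $\phi(q)=\min\{1,(q-(1+\eta)I_n/n)_+\}$. On $\{\phi(Q)>0\}$, (A.8) and Lemma A.1 give

$$J_\rho(\mathcal M)\le J_\rho(M(nQ))+o_p(1)\le(1+\eta)^{\kappa-1}Q+o_p(1).$$

Since $\kappa<1$, (A.10) forces $\mathrm E\phi(Q)Q\to0$. As $\eta$ is arbitrary, the lemma follows. □

### Appendix A.4 Proof of Theorem 3.3

Let $m$ attain the maximum in (2.3), and let $\alpha_w=\{j_1,\dots,j_m\}$. By (A.1), $I_n\le(1-\varepsilon)I^*$. Hence, for $j\in\alpha_w$,

$$\frac{I_na_j^2}{2\sqrt{d_j}}\le(1-\varepsilon)(\sqrt{\log g}+\sqrt{\log m}),\qquad nv_j\le C\sqrt{\frac{\log g}{d_j}}\le C\delta_n^2. \tag{A.11}$$

Replace these weak groups by noise of the same variance, and define

$$\bar\Gamma=\Gamma_0-\sum_{j\in\alpha_w}v_j(X_jX_j^{\rm T}-d_j\mathrm{Id}),\qquad\bar r=r_{\bar\Gamma}.$$

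The vector $\bar r$ is a function of $y$ and of the active groups outside $\alpha_w$. For $j\in\alpha_w$ and an $n\times d_j$ matrix $V$, put

$$\Gamma_j=\Gamma_0-v_jX_jX_j^{\rm T},\qquad F_j(V)=\log Z_{\Gamma_j+v_jVV^{\rm T}}.$$

**Lemma A.6.** *Uniformly over $j\in\alpha_w$ and $k\notin\alpha_0$ with $d_k=d_j$,*

$$F_j(X_k)-F_j(X_j)=\frac{v_j}2\big(\|X_k^{\rm T}\bar r\|^2-\|X_j^{\rm T}\bar r\|^2\big)+o_p(\log g).$$

*Proof.* We drop the index $j$ from $d$, $v$ and $F$. All bounds below are uniform in $j$. Call a probability *negligible* if it is $O(g^{-A})$ for every $A$.

Let $\mathcal G_j$ be generated by $y$ and the active groups other than $j$. Put $\tilde r=r_{\Gamma_j}$ if $d\le n$, and $\tilde r=r_{\Gamma_j+vd\,\mathrm{Id}}$ if $d>n$. In the first case $vd\le C\delta_n^2$.

Apply (F3) to the sum defining $\bar\Gamma$ with $x=n$, and to each of its terms with $x=\sqrt{d\log g}$. By (A.11) and $vd\le\bar\rho$, the sum and all its terms have norm at most $C\delta_n$ with probability tending to 1. By Lemmas A.4(b) and A.5, the $\mathcal G_j$-measurable events

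$$\mathcal A_j=\{\|\bar r\|\le C\sqrt n,\ \ \|\tilde r-\bar r\|\le C\sqrt{n\delta_n}\}$$

hold simultaneously with probability tending to 1. We work conditionally on $\mathcal G_j$, on the event $\mathcal A_j$.

*Step 1: a set of typical matrices.* Let $\mathcal X$ be the set of matrices $V$ such that

$$\|V\|\le3\sqrt{n\vee d},\qquad v\|VV^{\rm T}-d\,\mathrm{Id}\|\le C\delta_n,\qquad\|V^{\rm T}w\|\le2\sqrt d\,\|w\|\ \text{ for }w\in\{\bar r,\tilde r-\bar r\}.$$

The first bound implies $\|V\|_F\le3\sqrt{nd}$. Under the standard Gaussian law $\mathbb G$, the complement of $\mathcal X$ is negligible by (F1) and (F3).

With probability tending to 1, every true $X_j$, $j\in\alpha_w$, also lies in its set $\mathcal X$. The first two conditions depend only on the marginal law of $X_j$. The third follows from Lemma A.2, applied given $\beta$, because $\|\beta_j\|^2\|\psi\|^2/d=O_p(\delta_n^2)$ uniformly in $j$.

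*Step 2: a Lipschitz bound.* Take $V,V'\in\mathcal X$, and put $\Omega_t=v\{(1-t)VV^{\rm T}+tV'V'^{\rm T}\}$ for $0\le t\le1$. Let $r_t$ and $H_t$ correspond to $\Gamma_j+\Omega_t$. Then

$$\|r_t-\tilde r\|=o(\sqrt{n\wedge d}).$$

For $d>n$, this follows from Lemma A.4(b). For $d\le n$, it follows from Lemma A.4(a), because $\|\Omega_t\|\le9vn$, $\|\Omega_t\tilde r\|\le Cvn\sqrt d$ and $\operatorname{tr}\Omega_t\le9vnd$, with $vn\to0$.

Consequently $\|r_t-\bar r\|=o(\sqrt n)$. With $Y=V+V'$, we also have

$$\|Y^{\rm T}(r_t-\bar r)\|\le\|Y\|\|r_t-\tilde r\|+4\sqrt d\,\|\tilde r-\bar r\|=o(\sqrt{nd}).$$

Moreover, $\|Y^{\rm T}\bar r\|$ and $\|H_tY\|_F$ are $O(\sqrt{nd})$. Hence

$$\|(r_tr_t^{\rm T}-\bar r\bar r^{\rm T}-H_t)Y\|_F=o(n\sqrt d).$$

Let $R(V)=F(V)-v\|V^{\rm T}\bar r\|^2/2$. By (A.6),

$$R(V')-R(V)=\frac v2\int_0^1\operatorname{tr}\{(V'-V)^{\rm T}(r_tr_t^{\rm T}-\bar r\bar r^{\rm T}-H_t)Y\}\,dt .$$

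Since $vn\sqrt d\le C\sqrt{\log g}$, the function $R$ is $o(\sqrt{\log g})$-Lipschitz on $\mathcal X$ in the Frobenius norm. For the same reason, $F$ is $C\sqrt{\log g}$-Lipschitz there.

*Step 3: concentration.* Extend $R$ from $\mathcal X$ to all matrices with the same Lipschitz constant, and let $c_j$ be the $\mathbb G$-mean of the extension. Fix $\eta>0$. By (F3), the set

$$\mathcal B=\{V\in\mathcal X:|R(V)-c_j|>\eta\log g\}$$

is negligible under $\mathbb G$, which is the conditional law of each inactive $X_k$.

By Bayes' formula, the conditional law of $X_j$ is proportional to $e^{F}d\mathbb G$. Let $\tilde F$ be a $C\sqrt{\log g}$-Lipschitz extension of $F|_{\mathcal X}$, minus its $\mathbb G$-mean. By the Cauchy–Schwarz inequality and (F3),

$$\mathrm P(X_j\in\mathcal B\mid\mathcal G_j)\le\frac{\int_{\mathcal B}e^{\tilde F}d\mathbb G}{\int_{\mathcal X}e^{\tilde F}d\mathbb G}\le g^C\,\mathbb G(\mathcal B)^{1/2},$$

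which is negligible. A union bound over $j$ and $k$ shows that, with probability tending to 1, $|R(X_k)-R(X_j)|\le2\eta\log g$ for all pairs. □

*Proof of Theorem 3.3.* Let $\pi$ be a uniformly distributed size-preserving injection of $\alpha_0$ into $\{1,\dots,g\}$. Give group $\pi(j)$ a coefficient vector from $N(0,v_j\mathrm{Id})$, independently over $j$, and set the other coefficients to zero. By (F1), this prior gives $\mathcal N(\beta)$ probability tending to 1. It therefore suffices to show that $\mathrm P\{\tilde\alpha=\pi(\alpha_0)\}\to0$ under the prior.

Let $\mathcal L(\pi)$ be the marginal likelihood. For $k\notin\pi(\alpha_0)$ with $d_k=d_j$, let $\pi^{jk}$ be obtained from $\pi$ by sending $j$ to $k$. Put

$$\Lambda(\pi)=\sum_{j,k}\mathcal L(\pi^{jk})/\mathcal L(\pi).$$

Among injections $\pi$ with a given image, the map $(\pi,j,k)\mapsto\pi^{jk}$ is one-to-one. Hence, conditioning also on any randomization of $\tilde\alpha$,

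$$\mathrm E[\mathbf 1\{\tilde\alpha=\pi(\alpha_0)\}\Lambda(\pi)\mid X,y]=\sum_{\pi:\,\pi(\alpha_0)=\tilde\alpha}\ \sum_{j,k}\mathrm P(\pi^{jk}\mid X,y)\le1 .$$

So the success probability is at most $\mathrm P(\Lambda<A)+1/A$ for every $A>0$. It remains to prove that $\Lambda\to\infty$ in probability. By symmetry, we may take $\pi$ to be the identity.

Let $e=\bar r/\|\bar r\|$, or a fixed unit vector if $\bar r=0$, and put $U_k=(\|X_k^{\rm T}e\|^2-d_k)/(2\sqrt{d_k})$. By (A.5) and Lemma A.5,

$$|\psi^{\rm T}e|\le\|r\|+O_p(1)\le(1+o_p(1))\sqrt{I_n}.$$

For $j\in\alpha_w$, Lemma A.2 gives

$$\|X_j^{\rm T}e\|^2=\|\zeta_j\|^2+(\|\beta_j\|\psi^{\rm T}e+\xi_j)^2,\qquad\max_j|\xi_j|=O_p(\sqrt{\log g}).$$

The variables $\|\zeta_j\|^2\sim\chi^2_{d_j-1}$ are independent. Indeed, given $\beta$, the parts of these matrices $X_j$ orthogonal to $\beta_j$ are independent of each other and of $e$. By (F1),

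$$\min_{j\in\alpha_w}\frac{\|\zeta_j\|^2-d_j}{2\sqrt{d_j}}\le-\sqrt{\log m}+o_p(\sqrt{\log g}).$$

Together with (A.11), this shows that the minimizer $\hat\jmath$ of $U_j$ over $\alpha_w$ satisfies $U_{\hat\jmath}\le(1-\varepsilon+o_p(1))\sqrt{\log g}$.

Given $y$ and the active groups, the variables $\|X_k^{\rm T}e\|^2$, $k\notin\alpha_0$, are independent chi-squared variables. By Condition 4 and (F1), with probability tending to 1, at least $g^{\varepsilon/2}$ inactive groups of size $d_{\hat\jmath}$ have $U_k\ge(1-\varepsilon/2)\sqrt{\log g}\ge U_{\hat\jmath}$. By Lemma A.6, each of them contributes at least $g^{-o_p(1)}$ to $\Lambda$. Thus $\Lambda\ge g^{\varepsilon/2-o_p(1)}\to\infty$. □

### Appendix A.5 Proof of Theorem 4.1

*Lower bound.* Take $\Sigma=\mathrm{Id}$. Give $m=\lceil s/\log s\rceil$ groups the squared norm $a^2/(1-\delta_n)$, and divide the rest of $\rho$ equally among $s-m$ further groups. The latter have squared norms at least $\rho/s$. Hence $\mathcal N(\beta)\subset\Theta_{\mathrm{Id}}$, and

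$$I^*\ge(1-o(1))I^\circ,\qquad M(I)\ge(1-m/s)M^\circ(I).$$

Lemma A.1 gives $n^*(\beta)\ge(1-o(1))n^\circ$, so Theorem 3.3 applies.

*Upper bound.* All estimates are uniform in $\Sigma$ and $\beta\in\Theta_\Sigma$. Since $n\ge I^\circ/B$ and $sa^2\le\rho$, we have $s=o(n)$. Let $\eta=\varepsilon/8$ and $\bar\rho=2\rho$, and reserve $\lceil\eta n\rceil$ observations.

On the reserved observations, compute $z=\Sigma^{-1/2}X^{\rm T}y/\|y\|$. Let $\bar\gamma$ be the direction of $\Sigma^{1/2}\beta$. Since $\mathrm E\psi_iy_i=\mathrm Eb''(\theta_i)\ge c$, Lemma A.2 shows that $z=\mu\bar\gamma+Z$, where $Z\sim N(0,\mathrm{Id})$ and $\mu\ge c\sqrt n$ with probability tending to 1.

For a set $A$ of $s$ groups, let $P_A$ be the projection onto the span of the corresponding columns of $\Sigma^{1/2}$. Let $\hat A$ maximize $\|P_Az\|$. Uniformly over the at most $g^s$ sets,

$$\|P_AZ\|^2=sd+O_p(s\sqrt{d\log g}),\qquad\bar\gamma^{\rm T}P_AZ=O_p(\sqrt{s\log g}).$$

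Compare $\hat A$ with a set containing $\alpha_0$. The variance $\Delta_0$ of the part of a new linear predictor that the groups in $\hat A$ do not explain then satisfies

$$\Delta_0=O_p\big(s\sqrt{d\log g}/n+\sqrt{s\log g/n}\big),\qquad\text{so}\qquad\Delta_0\min\{1,n/(sd)\}=o_p(1). \tag{A.12}$$

Now condition on $\hat A$ and use the remaining observations. The matrix

$$\tilde X_j=\{X_j-\mathrm E(X_j\mid X_{-j})\}\Sigma_{j|-j}^{-1/2}$$

is standard Gaussian and independent of $X_{-j}$, and its coefficient in $\theta$ has norm $\tau_j$. Let $W^{(j)}$ be obtained by whitening $\mathrm E(X_{\hat A}\mid X_{-j})$ on the range of its covariance. We regard it as a single block, whose width is between $(s-1)d$ and $sd$. Apply (2.4) with $\tilde X_j$ in place of $X_j$ and with the list $\mathcal R(y,W^{(j)})$. Inactive groups are excluded exactly as in Theorem 3.2.

For active $j$, let $\gamma$ be the population regression coefficient of $\theta$ on $W^{(j)}$. Conditional expectation is an orthogonal projection, so $\|\gamma\|^2\ge\beta^{\rm T}\Sigma\beta-\tau_j^2-\Delta_0$. The derivative of $x\mapsto Ix^2/(sd+Ix)$ is at most $\min\{1,2Ix/(sd)\}$. Hence, for $I\le Bn$,

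$$M_\gamma(I)\le M^\circ(I)+C\delta_n+C(\tau_j^2+\Delta_0)\min\{1,n/(sd)\}.$$

Suppose that $n\tau_j^2\le(8/c_0)\sqrt{d\log g}$. By (A.12), the right side is then $M^\circ(I)+o_p(1)$, and Lemma A.1 gives $I_\gamma\ge\{(1-\eta)(1+\varepsilon)-o_p(1)\}I^\circ$. Otherwise, use $I_\gamma\ge c_0(n-\lceil\eta n\rceil)$. In both cases, uniformly in $j$,

$$\tau_j^2I_\gamma\ge\{(1-\eta)(1+\varepsilon)-o_p(1)\}\,2\sqrt d\,(\sqrt{\log g}+\sqrt{\log s}).$$

This replaces (A.4). Since $(1-\eta)^2(1+\varepsilon)>1+\varepsilon/2$, Lemma A.3 and the last paragraph of the proof of Theorem 3.2 show that all active groups are selected with probability tending to 1. □

### Appendix A.6 Proof of Theorem 5.1

Choose $\vartheta\in(1/2,1)$ and $\eta>0$ with $\vartheta+\eta<1/(2-\varepsilon)$. Let $d=\lfloor\sqrt n\rfloor$ and $g=\lceil\exp(n^{1/4})\rceil$. Let the noise variance be 1, so that $\psi$ is the noise vector.

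Take $\alpha_0=\{1\}\cup A$, with $1\notin A$ and $|A|=\lfloor\vartheta n/d\rfloor$. Each group in $A$ has squared norm $\rho_1/|A|$, where $\rho_1$ is a large constant chosen below. Let $a_1^2=2\sqrt{d\log g}/(\eta n)$. Conditions 1–4 hold. For large $n$ we have $I^*=\eta n$, so (1.1) gives $n^*\le(\eta+\vartheta)n+d\le n/(2-\varepsilon)$.

With probability tending to 1, the singular values of $X_{\alpha_0}$ lie in $[c\sqrt n,C\sqrt n]$, the least squares residual on $\alpha_0$ has norm at least $c\sqrt n$, and $\max_k\|X_k\|\le3\sqrt n$. In this proof $c$ and $C$ depend only on $\vartheta$.

Let $u_\lambda$ and $u'_\lambda$ be the group LASSO solutions restricted to $A$ and to $\alpha_0$, with residuals $r_\lambda$ and $r'_\lambda$. By strong convexity these solutions are unique, and the residuals are $C$-Lipschitz in $\lambda$. They are constant for $\lambda\ge n^2$. Let $t_0^2=d+\sqrt{d\log g}$. We claim that, with probability tending to 1, for all $\lambda>0$,

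$$\max_{k\notin\alpha_0}\|X_k^{\rm T}r_\lambda'\|\ge t_0\|r_\lambda'\|, \tag{A.13}$$

$$\frac{\|X_1^{\rm T}r_\lambda\|^2}{\|r_\lambda\|^2}\le d+\Big(\frac{16n}{\eta\|r_\lambda\|^2}+o(1)\Big)\sqrt{d\log g}. \tag{A.14}$$

It is enough to work on a grid of mesh $n^{-3}$ in $[0,n^2]$. The inactive groups are independent of $r'_\lambda$. So (F1) gives (A.13) on the grid, even with $d+\frac32\sqrt{d\log g}$ in place of $t_0^2$.

For (A.14), recall that the residual is the projection of the response onto a convex set. Thus $r_\lambda$ is within $\|\psi+X_1\beta_1\|$ of the residual for the response $X_A\beta_A$, which is independent of $\psi$. This gives $|\psi^{\rm T}r_\lambda|\le2n$ on the grid. Now apply Lemma A.2 with $V=X_1$, and use $\log n=o(\log g)$.

Suppose that some minimizer at $\lambda$ has support $\alpha_0$. It equals $u'_\lambda$, and $\Delta=\|X_1^{\rm T}r_\lambda\|-\lambda$ is positive, since otherwise $u'_\lambda=u_\lambda$. The objective restricted to $\alpha_0$ has a subgradient of norm $\Delta$ at $u_\lambda$. Strong convexity therefore gives $\|r'_\lambda-r_\lambda\|\le C\Delta/\sqrt n$. The optimality conditions for the inactive groups and (A.13) imply

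$$\lambda\ge t_0\|r_\lambda\|-C\sqrt{d/n}\,\Delta .$$

By (A.14), $\Delta\le2\sqrt d\,\|r_\lambda\|$. Since $d=o(n)$, we obtain

$$\|X_1^{\rm T}r_\lambda\|=\lambda+\Delta\ge t_0\|r_\lambda\|,\qquad\lambda\ge(1-o(1))\sqrt d\,\|r_\lambda\|. \tag{A.15}$$

Write $X_A^{\rm T}r_\lambda=\lambda\hat z$, where $\hat z_j$ is a subgradient of the norm at $u_{\lambda,j}$. Let $z=(\beta_j/\|\beta_j\|)_{j\in A}$ and $G=X_A^{\rm T}X_A$. Projecting $r_\lambda$ onto the range of $X_A$ and using (A.15) gives

$$d\,\hat z^{\rm T}G^{-1}\hat z\le1+o(1).$$

On the other hand, $d\,z^{\rm T}G^{-1}z$ has the law of $d|A|/\chi^2_{n-d|A|+1}$, and so tends to $\vartheta/(1-\vartheta)>1$. Hence $\|\hat z-z\|^2\ge c|A|$.

Since $\|\hat z_j-z_j\|\le2\|u_{\lambda,j}-\beta_j\|/\|\beta_j\|$, it follows that $\|u_\lambda-\beta_A\|^2\ge c\rho_1$. Therefore $\|r_\lambda\|\ge(c\sqrt{\rho_1}-2)\sqrt n$. Choose $\rho_1$ so large that this implies $\|r_\lambda\|^2\ge32n/\eta$. Then (A.14) gives $\|X_1^{\rm T}r_\lambda\|<t_0\|r_\lambda\|$, which contradicts (A.15). □
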